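# A Counting Proof of the Sample Size Bound for Uncertain Feasibility and Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of the main theorem of Alamo, Tempo and Camacho, which bounds the number of samples needed for the probabilistic solution of an uncertain problem with finite VC-dimension. We append a few samples to the original ones, consider the event that all of them violate the constraint, and estimate one expectation in two ways. The only other ingredient is the Sauer lemma, whose proof is included. No concentration inequality, binomial tail estimate, convexity argument or random sign is used, and no implicit inequality has to be solved for the sample size. The theorem is obtained for the full range of the parameters, with each of its three constants halved.**

***Index Terms*—Double counting, randomized algorithms, sample complexity, VC-dimension.**

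## I. Introduction

Many design problems for uncertain systems ask for a parameter $\theta\in\Theta$ that meets a specification for every value of an uncertainty $w\in\mathcal W$. If a binary function $g$ records the violations of the specification and $J$ is a cost, such a problem reads

$$\min_{\theta\in\Theta}J(\theta)\quad\text{subject to}\quad g(\theta,w)=0\ \text{ for all } w\in\mathcal W .$$

A randomized strategy replaces $\mathcal W$ with $N$ random samples and accepts any $\theta$ that violates at most a fraction $\rho$ of them. Statistical learning theory tells how large $N$ should be, without any convexity assumption [17], [19]. The main theorem of Alamo, Tempo and Camacho [1, Theorem 7] states that, for VC-dimension at most $d$, accuracy $\epsilon$ and confidence $1-\delta$ are achieved if

$$N\ \ge\ \frac{5(\rho+\epsilon)}{\epsilon^2}\left(\ln\frac4\delta+d\ln\frac{40(\rho+\epsilon)}{\epsilon^2}\right).\tag{1}$$

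The proof in [1] starts from the relative deviation inequality of Vapnik [17]. It converts this inequality to the required form by solving a quadratic, applies the Sauer lemma, and then solves a transcendental inequality for $N$. Most of the work lies in the quoted inequality. Its standard proof, due to Anthony and Shawe-Taylor [2] and detailed in [6], combines a symmetrization lemma, random signs and the Hoeffding inequality. The symmetrization lemma in turn needs a lower bound on a binomial tail, which is the subject of [9].

A second approach avoids the binomial estimate by means of the Jensen inequality, see [5], [13] and, for a related symmetrization, [21]. The simplest proof of the relative deviation inequality known to us is the recent one of Portier [13]. It uses a convexity lemma, the Jensen inequality, random signs and a sub-Gaussian bound, with a separate argument for zero empirical mean. To reach (1) from there, the remaining steps of [1] are still needed.

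The contribution of this paper is a direct proof of (1) that bypasses the relative deviation inequality. It consists of one double count (Lemma 2), the sum of an arithmetic progression, and the Sauer lemma (Lemma 1). The proofs above compare the empirical means of two multisamples, and so they must control the fluctuations of a sum. Here the second multisample has only $k=\lfloor\epsilon N\rfloor$ elements, and we require that *all* of them be violations. The probability of this event is exactly the $k$th power of the probability of violation, so there is no tail to estimate.

## II. Problem Formulation

Throughout the paper, $\epsilon\in(0,1)$, $\delta\in(0,1)$, $\rho\in[0,1)$ and $N$ is a positive integer. We write $[n]=\{1,\dots,n\}$. The function $g:\Theta\times\mathcal W\to\{0,1\}$ is measurable, and the samples $w^{(1)},w^{(2)},\dots$ are independent with a common distribution $\Pr_{\mathcal W}$.

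### A. Violation and Failure

The probability of violation of $\theta$, and its empirical mean on the multisample $\mathrm w=(w^{(1)},\dots,w^{(N)})$, are

$$E_g(\theta):=\Pr\nolimits_{\mathcal W}\{w: g(\theta,w)=1\},\qquad \hat E_g(\theta,\mathrm w):=\frac1N\sum_{i=1}^N g(\theta,w^{(i)}).$$

*Definition 1 (Probability of One-Sided Constrained Failure [1]):* The multisample $\mathrm w$ *fails* if some $\theta\in\Theta$ satisfies

$$\hat E_g(\theta,\mathrm w)\le\rho\quad\text{and}\quad E_g(\theta)>\hat E_g(\theta,\mathrm w)+\epsilon.\tag{2}$$

The probability that $\mathrm w$ fails is denoted by $p_g(N,\epsilon,\rho)$.

In this notation, the theorem of [1] asserts that (1) implies $p_g(N,\epsilon,\rho)<\delta$.

### B. Patterns and VC-Dimension

*Definition 2 (Patterns):* Given $n$ samples, the *pattern* of $\theta$ is the index set

$$T(\theta):=\{i\in[n]: g(\theta,w^{(i)})=1\},$$

and $\mathcal T:=\{T(\theta):\theta\in\Theta\}$ is the family of distinct patterns. The *growth function* $\pi_g(n)$ is the largest value of $|\mathcal T|$ over all choices of the $n$ samples. The *VC-dimension* $\mathrm{VC}_g$ is the largest $n$ with $\pi_g(n)=2^n$.

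As usual in this theory, we take the failure event and the events $\{T\in\mathcal T\}$, $T\subseteq[n]$, to be measurable for the completed product measure. This is automatic if $\Theta$ is countable or is a Borel subset of a Euclidean space.

We use the classical lemma of Sauer, Shelah, and Vapnik and Chervonenkis [14], [16], [18] in the following form.

*Lemma 1:* If $\mathrm{VC}_g\le d<\infty$, then for every $n$ and every $s\in(0,1]$,

$$\pi_g(n)\le s^{-d}(1+s)^n .$$

*Proof:* See the Appendix, which gives the standard induction.

## III. A Counting Bound for the Probability of Failure

The next lemma contains all the probability theory needed in the paper.

*Lemma 2:* For every integer $k$ with $0\le k\le\epsilon N$,

$$p_g(N,\epsilon,\rho)\ \le\ \pi_g(N+k)\prod_{j=1}^k\frac{\rho N+j}{\rho N+\epsilon N}.\tag{3}$$

*Proof:* Draw $n=N+k$ samples, and let $\mathrm w$ consist of the first $N$. Let each pattern on the $n$ samples that has at least $k$ elements divide one unit of mass equally among its $k$-element subsets. Thus a $k$-element set $I\subseteq[n]$ receives the mass

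$$Z_I:=\sum_{T\in\mathcal T,\ T\supseteq I}\binom{|T|}{k}^{-1}.$$

The total mass is at most $\pi_g(n)$. Permuting the samples does not change their joint distribution, so all the $Z_I$ have the same expectation. Hence the mass $Z$ received by $\{N+1,\dots,N+k\}$ satisfies

$$\binom nk\,\mathbb E[Z]\le\pi_g(n).\tag{4}$$

Now fix a multisample $\mathrm w$ that fails, and a parameter $\theta$ satisfying (2). The number $m$ of violations of $\theta$ in $\mathrm w$ satisfies $m\le\rho N$ and $NE_g(\theta)>m+\epsilon N$. With probability $E_g(\theta)^k$, the last $k$ samples are all violations of $\theta$. In that case $T(\theta)$ has $m+k$ elements and contains the last $k$ indices, so that $Z\ge\binom{m+k}{k}^{-1}$. Therefore,

$$\binom nk\,\mathbb E[Z\mid\mathrm w]\ \ge\ E_g(\theta)^k\,\frac{\binom{N+k}{k}}{\binom{m+k}{k}}\ =\ \prod_{j=1}^k\frac{(N+j)E_g(\theta)}{m+j}\ \ge\ \prod_{j=1}^k\frac{m+\epsilon N}{m+j}\ \ge\ \prod_{j=1}^k\frac{\rho N+\epsilon N}{\rho N+j}.$$

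The last step holds because $j\le\epsilon N$, which makes $(m+\epsilon N)/(m+j)$ nonincreasing in $m$. The right-hand side depends neither on $\theta$ nor on $\mathrm w$. Since $Z\ge0$, integrating over the failing multisamples and comparing with (4) gives (3). ∎

*Remark 1 (Related Ideas):* The use of additional samples and permutation invariance goes back to Vapnik and Chervonenkis [18]. Second multisamples of a size other than $N$, typically much larger, appear in [5], [7], [11], [12]. Reading a moment as a probability involving additional samples is familiar from the scenario approach to convex programs [3], [4]. For a single sum of binary variables, counting $k$-element sets of ones is a known substitute for the exponential moment [15], see also [10]. Lemma 2 combines these ideas, and we are not aware of an earlier proof of a VC bound along these lines.

## IV. Explicit Sample Size Bounds

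### A. Constraints With Finite VC-Dimension

We now prove the main theorem. The constants $5$, $4$ and $40$ of (1) are replaced with $5/2$, $2$ and $20$.

*Theorem 1:* Suppose that $\mathrm{VC}_g\le d<\infty$, $\epsilon\in(0,1)$, $\delta\in(0,1)$ and $\rho\in[0,1)$. Then $p_g(N,\epsilon,\rho)<\delta$ whenever

$$N\ \ge\ \frac{5(\rho+\epsilon)}{2\epsilon^2}\left(\ln\frac2\delta+d\ln\frac{20(\rho+\epsilon)}{\epsilon^2}\right),\tag{5}$$

and in particular whenever (1) holds.

*Proof:* Let $K=(\rho+\epsilon)/\epsilon^2>1$, $x=\epsilon N$, $k=\lfloor x\rfloor$ and $u=x-k\in[0,1)$. The $j$th factor in (3) equals $1-\frac{x-j}{N(\rho+\epsilon)}$, and

$$\sum_{j=1}^k(x-j)=\frac{x^2-x}{2}+\frac{u-u^2}{2}\ \ge\ \frac{x^2-x}{2}.$$

Since $1+y\le e^{y}$ for all real $y$, it follows that

$$\prod_{j=1}^k\frac{\rho N+j}{\rho N+\epsilon N}\ \le\ \exp\left(\frac{\epsilon}{2(\rho+\epsilon)}-\frac N{2K}\right)\ <\ 2e^{-N/(2K)}.\tag{6}$$

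As $N+k\le2N$, Lemma 1 with $s=1/(20K)$ gives

$$\pi_g(N+k)\le(20K)^d\,e^{N/(10K)}.\tag{7}$$

Substituting (6) and (7) in (3), we obtain

$$p_g(N,\epsilon,\rho)<2\,(20K)^d\,e^{-2N/(5K)}.$$

The right-hand side is at most $\delta$ exactly when (5) holds. ∎

The smaller constants are a by-product of the proof. They come from the exponent $N/(2K)$ in (6), where [1] has $N/(4K)$. A comparable gain in the exponent was obtained by Catoni [5, Theorem 4.4] with a longer argument.

### B. Polynomial Constraints

The same count also gives the second bound of [1] for nonconvex problems, which is derived there by a pack-based strategy. For this supplement only, we quote the Warren bound [20] in the form given in [8]: *if $r\ge n_\theta$, then $r$ real polynomials of total degree at most $\alpha\ge1$ in $n_\theta$ variables take at most $(8e\alpha r/n_\theta)^{n_\theta}$ distinct sign vectors in $\{-,0,+\}^r$.*

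*Corollary 1:* Let $\Theta\subseteq\mathbb R^{n_\theta}$. Suppose that, for each $w$, the value $g(\theta,w)$ is determined by the signs of $\ell\ge1$ polynomials in $\theta$ of total degree at most $\alpha\ge1$. With $K=(\rho+\epsilon)/\epsilon^2$, we have $p_g(N,\epsilon,\rho)<\delta$ whenever

$$N\ \ge\ \frac{5K}{2}\left(\ln\frac2\delta+n_\theta\ln(160\,\alpha\ell K)\right).\tag{8}$$

*Proof:* Let $n=N+\lfloor\epsilon N\rfloor$ and $s=1/(20K)$. By (8), $n\ge n_\theta$. A pattern on $n$ samples is determined by the signs of $\ell n$ polynomials. Using $ey\le e^y$ with $y=sn/n_\theta$, we get

$$\pi_g(n)\le\left(\frac{8e\alpha\ell n}{n_\theta}\right)^{n_\theta}\le\left(\frac{8\alpha\ell}{s}\right)^{n_\theta}e^{sn}\le(160\,\alpha\ell K)^{n_\theta}e^{N/(10K)}.$$

It remains to use this estimate in place of (7). ∎

For $\rho=0$ we have $K=1/\epsilon$ and $160\alpha\ell/\epsilon\le(8e\alpha\ell/\epsilon)^2$. Hence (8) follows from the condition

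$$N\ge\frac{4.1}{\epsilon}\left(\ln\frac{21.64}{\delta}+4.39\,n_\theta\log_2\frac{8e\alpha\ell}{\epsilon}\right)$$

of [1, Theorem 8]. This recovers that theorem, with degree understood as total degree, and without its restriction $\epsilon<0.14$.

## V. Conclusion

We have shown that the sample size bound of [1] for the probability of one-sided constrained failure follows from a double count and the Sauer lemma. Requiring every additional sample to be a violation turns the tail estimates of earlier proofs into an explicit product. One argument covers all levels $\rho\in[0,1)$, and it yields less than half the sample size in (1).

## Appendix
## Proof of Lemma 1

A family $\mathcal F$ of subsets of $[n]$ *shatters* $J\subseteq[n]$ if every subset of $J$ equals $T\cap J$ for some $T\in\mathcal F$. If $\mathcal T$ shatters $J$, then $\pi_g(|J|)=2^{|J|}$, and so $|J|\le d$. It therefore suffices to prove, for every real $d$, that a family $\mathcal F$ which shatters no set of size greater than $d$ satisfies $|\mathcal F|\le s^{-d}(1+s)^n$.

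We use induction on $n$. If $n=0$ and $\mathcal F$ is nonempty, then $\mathcal F$ shatters the empty set, so $d\ge0$ and $|\mathcal F|=1\le s^{-d}$.

For $n\ge1$, let $\mathcal F_1$ consist of the sets $T\subseteq[n-1]$ for which at least one of $T$ and $T\cup\{n\}$ lies in $\mathcal F$. Let $\mathcal F_2$ consist of those for which both do. If $\mathcal F_1$ shatters $J$, so does $\mathcal F$. If $\mathcal F_2$ shatters $J$, then $\mathcal F$ shatters $J\cup\{n\}$. The induction hypothesis thus applies to $\mathcal F_1$ with $d$ and to $\mathcal F_2$ with $d-1$, and

$$|\mathcal F|=|\mathcal F_1|+|\mathcal F_2|\le\left(s^{-d}+s^{1-d}\right)(1+s)^{n-1}=s^{-d}(1+s)^n.\qquad∎$$

## References

[1] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2545–2559, 2009.

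[2] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, pp. 207–217, 1993.

[3] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, pp. 25–46, 2005.

[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, pp. 1211–1230, 2008.

[5] O. Catoni, "Improved Vapnik Cervonenkis bounds," arXiv:math/0410280, 2004.

[6] C. Cortes, S. Greenberg, and M. Mohri, "Relative deviation learning bounds and generalization with unbounded loss functions," arXiv:1310.5796, 2013.

[7] L. Devroye, "Bounds for the uniform deviation of empirical measures," *J. Multivariate Anal.*, vol. 12, pp. 72–79, 1982.

[8] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, pp. 131–148, 1995.

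[9] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statist. Probab. Lett.*, vol. 86, pp. 91–98, 2014.

[10] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *Proc. APPROX-RANDOM*, 2010, pp. 617–631.

[11] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete Comput. Geom.*, vol. 7, pp. 163–173, 1992.

[12] J.-S. Leboeuf, F. LeBlanc, and M. Marchand, "Improving generalization bounds for VC classes using the hypergeometric tail inversion," arXiv:2111.00062, 2021.

[13] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, 2026.

[14] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.

[15] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, pp. 223–250, 1995.

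[16] S. Shelah, "A combinatorial problem; stability and order for models and theories in infinitary languages," *Pacific J. Math.*, vol. 41, pp. 247–261, 1972.

[17] V. N. Vapnik, *Statistical Learning Theory*. New York: Wiley, 1998.

[18] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[19] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, pp. 1515–1528, 2001.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[21] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," arXiv:1606.00922, 2016.
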